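# Pseudomonotone interpolation of a finite sample is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudomonotonicity, a standard assumption for extragradient methods, is often checked on pairs of sampled points. For monotone operators the analogous check is complete: every finite sample that passes it comes from a monotone operator. We prove that no algorithm can play this role for pseudomonotone operators. There are a large dimension $N$ and a fixed finite rational sample in $\mathbb R^N$ for which it is undecidable whether, after one more rational point and value are added, some pseudomonotone operator interpolates the sample exactly. Each of our instances either has a globally Lipschitz pseudomonotone interpolant, or has no pseudomonotone interpolant, even a discontinuous one, on the convex hull of its points. Moreover, the interpolable samples of this size and dimension do not form a semialgebraic set.

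Keywords: Variational Inequalities, Pseudomonotone Mapping, Interpolation Conditions, Monte Carlo Verification, Undecidability
2020 MSC: 47H05, 47J20, 90C33, 03D35

## 1 Introduction

Let $\mathcal A$ be a non-empty convex subset of a real Hilbert space $\mathcal E$. The *variational inequality problem* for $\mathcal T:\mathcal A\to\mathcal E$ reads

$$\text{Find } u^*\in\mathcal A \text{ such that } \langle \mathcal T(u^*),u-u^*\rangle\ge0,\quad \forall\, u\in\mathcal A. \tag{VIP}$$

Extragradient-type methods, such as that of Wairojjana, Muangchoo and Pakkaranang [15], rely on the following two conditions, among others:

($\mathcal T1$) $\mathcal T$ is *pseudomonotone* [10]:
$$\langle\mathcal T(u),u'-u\rangle\ge0\ \Longrightarrow\ \langle\mathcal T(u'),u'-u\rangle\ge0,\quad\forall\,u,u'\in\mathcal A;$$

($\mathcal T2$) $\mathcal T$ is *Lipschitz continuous* on $\mathcal A$.

Example 4.3 of [15] points out that ($\mathcal T1$) is hard to verify. Following Hu and Wang [9], it uses a Monte Carlo test on pairs of points. For a *sample*, that is, a finite list of points $u_i$ with values $g_i$, the condition tested is

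$$\langle g_i,u_j-u_i\rangle\ge0\ \Longrightar\ \langle g_j,u_j-u_i\rangle\ge0,\quad\forall\, i,j. \tag{1.1}$$

Finitely many values cannot prove ($\mathcal T1$). The most that a test can establish is that the sample is *interpolable*: some pseudomonotone operator on the convex hull of the $u_i$ satisfies $\mathcal T(u_i)=g_i$.

For monotone operators this problem is solved. By the theorems of Minty [12] and Debrunner and Flor [8], an interpolant exists exactly when

$$\langle g_i-g_j,u_i-u_j\rangle\ge0,\quad\forall\, i,j, \tag{1.2}$$

provided the points are distinct. Afriat's theorem [1] is an analogue for demand data. Finite conditions of this kind also underlie exact worst-case analysis of first-order methods [14], although the natural pairwise conditions can fail for intersections of operator classes [13].

Less is known under ($\mathcal T1$). Bueno and Cotrina [4] study extensions of graphs that preserve (1.1). On a convex domain there are further necessary conditions, related to the proper quasimonotonicity of Daniilidis and Hadjisavvas [7], so (1.1) is not sufficient. The closest hardness result known to us concerns formulas: deciding pseudoconvexity of a quartic polynomial is NP-hard [2]. This raises a basic question:

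*"Can the pair test be strengthened to a test that accepts exactly the samples of pseudomonotone operators?"*

The answer is no. In one fixed dimension, exact interpolability of rational samples is undecidable, whether or not ($\mathcal T2$) is required (Theorem 3.7). In that dimension it also cannot be described by finitely many polynomial inequalities (Corollary 3.8). The dimension is large. We make no claim about small dimensions, approximate interpolation or $C^1$ interpolants.

The proof uses cycles of coordinate subspaces. The sample forces solutions of the variational inequalities on these subspaces to pass from each subspace to the next. Going around a cycle applies a prescribed matrix, so the solutions generate the orbit of a matrix group. Most of the work lies in constructing an interpolant when this orbit causes no contradiction. We perturb a skew-symmetric operator by one that is monotone along its null lines. This notion is modelled on horizontal monotonicity in the Heisenberg group [5].

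Section 2 collects the tools. Section 3 constructs the samples and proves the main theorem. Section 4 gives two small examples.

## 2 Preliminaries

**Lemma 2.1.** [11] There is a finitely generated subgroup $H$ of $SL_4(\mathbb Z)$ for which membership is undecidable.

This is Mihailova's theorem for the product of two free groups of rank two, embedded block-diagonally. Encoding equality by a quadratic threshold, as we do next, is a standard device for automata; see [3].

**Lemma 2.2.** There are $d,k\ge2$, a group $G=\langle A_1,\dots,A_k\rangle\subset GL_d(\mathbb Q)$ and a rational linear form $\ell$ such that the closed convex $G$-invariant cone
$$\mathcal C=\{y\in\mathbb R^d:\ell(gy)\le0,\ \forall\, g\in G\}$$
is not semialgebraic, and membership of rational vectors in $\mathcal C$ is undecidable. Moreover, $\ell(y_\circ)=-1$ for some rational $y_\circ\in\mathcal C$.

**Proof.** For a real $4\times4$ matrix $X$, let $y(X)$ list the monomials of degree at most two in its entries. Let $G$ be the image of $H$ under the representation defined by $y(hX)=A_hy(X)$. Define $\ell$ by $\ell(y(X))=\frac1{16}-\|X-I\|^2$, with the Frobenius norm.

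Then $y(X)\notin\mathcal C$ exactly when $X$ lies in one of the non-empty open sets
$$O_h=\{X:\|hX-I\|<1/4\},\qquad h\in H.$$
For an integer matrix this means $X\in H$, which proves undecidability.

If $X\in O_h\cap O_{h'}$, the integer matrix $h'h^{-1}-I=(h'X-hX)(hX)^{-1}$ has norm below $2/3$, so $h=h'$. Since $H$ is infinite, $\bigcup_h O_h$ has infinitely many components. Hence $\mathcal C$ is not semialgebraic. For $y_\circ$ take a positive multiple of $y(0)$. $\square$

For a subspace $L$, define the *Minty set*
$$\mathrm{Mi}(L)=\{p\in L\cap\mathcal A:\langle\mathcal T(u),u-p\rangle\ge0,\ \forall\,u\in L\cap\mathcal A\}.$$

**Lemma 2.3.** Assume ($\mathcal T1$).

(i) $\mathrm{Mi}(L)$ is convex and contains every $p\in L\cap\mathcal A$ with $\mathcal T(p)\perp L$.

(ii) If $L'$ is a hyperplane of $L$ and $\mathrm{Mi}(L)$ has points strictly on both sides of $L'$, then $\mathrm{Mi}(L')=\mathrm{Mi}(L)\cap L'$.

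**Proof.** Part (i) and the inclusion $\supset$ in (ii) follow from the definitions.

Let $p\in\mathrm{Mi}(L')$, and suppose $\langle\mathcal T(u),p-u\rangle>0$ for some $u\in L\cap\mathcal A$. Then $u\notin L'$. Choose $a\in\mathrm{Mi}(L)$ on the other side of $L'$, and let $b$ be the point where $[a,u]$ meets $L'$.

For small $\epsilon>0$, the point $r=p+\epsilon(b-p)$ satisfies $\langle\mathcal T(u),r-u\rangle>0$. The contrapositive of ($\mathcal T1$) gives $\langle\mathcal T(r),r-u\rangle>0$. Also $\langle\mathcal T(r),r-a\rangle\ge0$, so $\langle\mathcal T(r),r-b\rangle>0$. But $r-b$ is a negative multiple of $r-p$, and $\langle\mathcal T(r),r-p\rangle\ge0$. This is a contradiction. $\square$

A *field* is a locally Lipschitz map $W$ from an open subset of $\mathbb R^N$ to $\mathbb R^N$. We write fields as 1-forms and suppress the point $p$, so that $W(v)=\langle W(p),v\rangle$. A dot denotes the derivative in the direction $v$. The *strain* of $W$ is $\mathsf S(W)=\langle DW(p)v,v\rangle$. It satisfies
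$$\mathsf S(fW)=f\,\mathsf S(W)+\dot f\,W(v).$$
Inequalities between such expressions are meant for almost every $p$ and all $v$. The signs $\lesssim,\gtrsim,\asymp$ hide positive constants independent of $p$ and $v$. The letter $\Lambda$ denotes a sufficiently large constant.

The next lemma is a variant of the criterion of Crouzeix and Ferland [6].

**Lemma 2.4.** A field $\mathcal T$ on $\mathbb R^N$ with $\mathsf S(\mathcal T)\ge-\Lambda\mathcal T(v)^2$ is pseudomonotone.

**Proof.** Put $g(t)=\langle\mathcal T(p+tv),v\rangle$. For $t_0<t$ we have $g(t)-g(t_0)\ge-\Lambda\int_{t_0}^tg^2$. This holds for almost every $p$ by Fubini's theorem, and then for every $p$ by continuity. If $g(0)\ge0>g(1)$, let $t_0$ be the last zero of $g$ in $[0,1]$. Then $|g(t)|\le C\int_{t_0}^t|g|$ on $[t_0,1]$. Gronwall's lemma gives $g(1)=0$, a contradiction. $\square$

Until the proof of Theorem 3.7 we work in the ball $\|p\|<3R$, where $R=2\sqrt N$. Put $\epsilon_0=(6R)^{-2}$ and
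$$w(f,g)=f\,dg-g\,df,\qquad w_{ij}=w(p_i,p_j),\qquad [f]=f\,df+\epsilon_0f^2\langle p,dp\rangle,$$
$$J_r(f)=\dot f^2+r^{-2}f^2\|v\|^2,\qquad J=J_1,\qquad \zeta(t)=\min\{1,(t-1)_+\}.$$

Call $f$ *admissible* if it is affine, or if $f(p)=\operatorname{dist}(Ap,K)$ with $A$ linear and $K$ non-empty, closed and convex. In both cases $f\,df$ is Lipschitz and $\mathsf S(f\,df)\ge\dot f^2$.

**Lemma 2.5.**

(i) For linear $f,g$, we have $\mathsf S(w(f,g))=0$ and $w(f,g)(v)^2\lesssim J(g)$.

(ii) We have $|[f](v)|\lesssim|f|J(f)^{1/2}$. For admissible $f$, also $\mathsf S([f])\ge\frac{\epsilon_0}2J(f)$.

(iii) $\mathsf S([p_ip_j])\ge\frac{\epsilon_0}2J(p_ip_j)-\frac12w_{ij}(v)^2$.

**Proof.** Part (i) and the first claim in (ii) are immediate. Next,
$$\mathsf S([f])=\mathsf S(f\,df)+2\epsilon_0f\dot f\langle p,v\rangle+\epsilon_0f^2\|v\|^2,$$
and the middle term is at least $-\frac12\dot f^2-\frac{\epsilon_0}2f^2\|v\|^2$. This proves (ii). For $f=p_ip_j$, use $\mathsf S(f\,df)=\frac32\dot f^2-\frac12w_{ij}(v)^2$. $\square$

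For a list $n$ of coordinates, put $J_r(n)=\sum_iJ_r(n_i)$. A field is *quadratic in $n$* if it has the form $Q=\sum a_{ij}n_i\,dn_j+\sum n_in_jb_{ij}$, with Lipschitz functions $a_{ij}$ and Lipschitz fields $b_{ij}$. Such a field satisfies
$$|Q(v)|\lesssim\|n\|J(n)^{1/2}. \tag{2.1}$$

The last preliminary lemma lets us switch off a term $\xi\,d\xi$.

**Lemma 2.6.** In coordinates $(X,\xi,Z)$, put $\omega_0=dZ+w(X,\xi)$. There is a field $Y$ on $\{X>-1/2\}$, quadratic in $(\xi,Z)$, such that
$$Y=2Z\,dZ-\frac{2Z^2}{X+1}\,dX-2w(\xi,Z)\quad(X\le1),\qquad Y=\xi\,d\xi\quad(X\ge2).$$
Its strain is non-negative in these two regions, and $\mathsf S(Y)\ge-C\omega_0(v)^2$ for $1<X<2$.

**Proof.** The strains in the two regions are $2(\dot Z-Z\dot X/(X+1))^2$ and $\dot\xi^2$.

Consider a line with $\dot X=1$ and $\omega_0(v)=0$. The quantities
$$a=\dot\xi,\qquad b=\dot Z=\xi-Xa,\qquad u=Z-(X-1)b$$
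are constant along it. The prescribed values of $Y(v)$ at $X=1$ and $X=2$ are
$$V_-=2ub-u^2-2(b^2+ab-ua),\qquad V_+=ab+2a^2.$$
Their difference $V_+-V_-=(u-a-b)^2+a^2+ab+b^2$ is positive definite. Put
$$\alpha(X)=\frac{X^4-X^2}{X^4-X^2+2-X},\qquad V=(1-\alpha)V_-+\alpha V_+.$$
Then $\alpha(1)=0$, $\alpha(2)=1$, and $\alpha'>0$ on $[1,2]$.

Regard $V$ as a quadratic form in $(\xi,Z,a)$. At $(0,0,1)$ we have $V_-=X^2-X^4$ and $V_+=2-X$, so the coefficient of $a^2$ vanishes. Hence $V=V_2+V_1a$, where $V_m$ is a form of degree $m$ in $(\xi,Z)$ with coefficients smooth in $X$. For $1\le X\le2$, define
$$Y=V_2\,dX+V_1\,d\xi+2(2-X)(Z-\xi)\,\omega_0.$$
At $X=1$ and $X=2$, this agrees with the prescribed fields on $\ker\omega_0$ and in the coefficient of $dZ$. So $Y$ is continuous.

In the strip, $\mathsf S(Y)$ is a quadratic form in $(\dot\xi,\dot Z,\xi\dot X,Z\dot X)$ that depends continuously on $X\in[1,2]$. The quantity $\omega_0(v)$ is a linear form in the same four variables. On its kernel, $\mathsf S(Y)$ equals the positive definite form $\alpha'(V_+-V_-)$. By compactness, $\mathsf S(Y)+C\omega_0(v)^2\ge0$ for large $C$. $\square$

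## 3 Main Results

Fix $G$, $\ell$, $\mathcal C$ and $y_\circ$ as in Lemma 2.2. We associate a sample $D(y)$ with each $y\in\mathbb R^d$.

---

**Construction 1**

**Step 0 (graph).** Take a tree with $k+1$ leaves whose other nodes have degree three. Attach a loop to each of $k$ leaves, and call the remaining leaf $\sigma_0$. Put $q=4d$. Replace every edge, including the loops, by a path of $10q+2$ edges coloured
$$a',\ 1,\dots,q,\ \dots,\ 1,\dots,q,\ a''.$$
Choose $a',a''\in\{2,3,4\}$ so that edges with a common node have different colours. The resulting graph is bipartite and has girth $10q+2$. Let $e_0=\sigma_0\sigma_1$ be the edge at $\sigma_0$.

**Step 1 (coordinates).** An *index of colour $a$* is a connected component of the graph with its edges of colour $a$ deleted, labelled by $a$. Let $\mathbb R^N$ have one coordinate for each index.

Each node $\sigma$ belongs to one index of each colour. We identify $\sigma$ with this set of $q$ indices. Let $L_\sigma$ be the space of vectors supported in $\sigma$. For an edge $e=\sigma\sigma'$, put $L_e=L_\sigma\cap L_{\sigma'}$.

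The *diagonal* of $e$ is the pair of indices of $\sigma$ and $\sigma'$ having the colour of $e$. A pair of indices is *separated* if no node contains both. It is *far* if it is separated and is not a diagonal. Define
$$\omega=\sum_ew_{i(e)j(e)},$$
where $\{i(e),j(e)\}$ is the diagonal of $e$, and $i(e)$ belongs to the end of $e$ in a fixed class of the bipartition.

**Step 2 (group action).** Let $b_1,\dots,b_{2d}$ be the signed unit vectors of $\mathbb R^d$, and put $b_{2d+a}=b_a$. Give each node the linear map
$$y_\sigma(p)=\sum_{a=1}^qp_{i(\sigma,a)}\,b_{\sigma,a},$$
where $i(\sigma,a)$ is its index of colour $a$.

Set $b_{\sigma,a}=b_a$, with one exception on each loop. On the $r$-th loop, let $\sigma^0,\dots,\sigma^q$ be the nodes that follow its first edge of colour $q$, and set $b_{\sigma^j,a}=A_rb_a$ for $a>j$. Then $y_{\sigma'}=A_ry_\sigma$ on $L_e$ for that edge, and $y_{\sigma'}=y_\sigma$ on $L_e$ for all remaining edges.

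For every edge $e=\sigma\sigma'$, the vectors attached to $\sigma\cap\sigma'$ include a basis and its negative. So we can choose a rational $c_e\in[0,1]^N$ with support exactly $\sigma\cap\sigma'$ and $y_\sigma(c_e)=y_{\sigma'}(c_e)=0$. We can also choose a rational linear map $B:\mathbb R^d\to L_{e_0}$ with $y_{\sigma_1}(By)=y$.

Put $\lambda=\ell\circ y_{\sigma_1}$, and let $\mathbf e$ be the unit vector of the index in $\sigma_0\setminus\sigma_1$.

**Step 3 (sample).** Let $\delta,\kappa,s>0$, and let $m_{ij}=m_{ji}$ vanish unless $\{i,j\}$ is far. Put
$$\mathcal T_0=\omega-\delta\sum_{i,j}m_{ij}p_i\,dp_j.$$
The points of $D(y)$ are:

(a) $c_e+s(c_e-c_{e'})$, for all ordered pairs of distinct edges with a common node;

(b) $c_{e_0}+s(By_\circ\pm\mathbf e)$;

(c) $c_{e_0}+sBy/(1+\|By\|^2)$;

(d) $p^*=c_{e_0}+s\mathbf e$.

The prescribed value is that of $\mathcal T_0$ at the points (a)–(c), and that of $\mathcal T_0+\kappa\,d\lambda$ at $p^*$.

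---

Only the point (c) and its value depend on $y$. The parameters $m_{ij},\delta,\kappa,s$ are fixed below.

**Lemma 3.1.**

(i) A set of indices without separated pairs lies in a node. A set without far pairs lies in $\sigma\cup\sigma'$ for some edge $\sigma\sigma'$.

(ii) The diagonal of $\sigma\sigma'$ is the unique separated pair in $\sigma\cup\sigma'$, and it determines the edge. The only nodes containing $\sigma\cap\sigma'$ are $\sigma$ and $\sigma'$.

(iii) If $\sigma',\sigma''$ are distinct neighbours of $\sigma$, the indices in $\sigma'\setminus\sigma$ and $\sigma''\setminus\sigma$ form a far pair, and this pair determines $\sigma$.

**Proof.** A walk without backtracking that avoids a colour has at most $2q$ edges. So each index is a tree. Extend it to the midpoints of the deleted edges that touch it. The extended trees have diameter at most $2q+1$, and two of them are disjoint exactly when the pair is far.

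A family of extended trees at pairwise distance at most one lies in a ball of radius $4q+3$. By the girth bound, this ball is a tree. Part (i) is now the Helly property of subtrees of a tree.

The two indices of a diagonal lie on opposite sides of their edge, which is the only path between them. The two indices in (iii) lie in different branches at $\sigma$, and the only path between their extended trees runs through $\sigma$. This gives (iii) and the first claim of (ii).

Finally, suppose a third node contains $\sigma\cap\sigma'$. The path to it from $\{\sigma,\sigma'\}$ lies in every index of $\sigma\cap\sigma'$. Its first edge has the colour of one of these indices, which is impossible. $\square$

**Lemma 3.2.** If $D(y)$ is interpolable, then $y\in\mathcal C$.

**Proof.** At points of $L_\sigma$, the value of $\mathcal T_0$ is orthogonal to $L_\sigma$. So the points (a)–(c) that lie in $L_\sigma$ belong to $\mathrm{Mi}(L_\sigma)$.

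Let $e$ be an edge at $\sigma\ne\sigma_0$, and let $e'$ be another edge at $\sigma$. The points (a) for $(e,e')$ and $(e',e)$ lie strictly on opposite sides of $L_e$ in $L_\sigma$, and $y_\sigma$ vanishes at both. In $L_{\sigma_0}$, the points (b) lie strictly on opposite sides of $L_{e_0}$. Lemma 2.3 therefore gives
$$\mathrm{Mi}(L_\sigma)\cap L_e=\mathrm{Mi}(L_{\sigma'})\cap L_e\quad\text{for every edge } e=\sigma\sigma'. \tag{3.1}$$

For $\sigma\ne\sigma_0$, let $\mathcal K_\sigma$ be the set of positive multiples of elements of $y_\sigma(\mathrm{Mi}(L_\sigma))$. Any point of $\mathrm{Mi}(L_\sigma)$ can be moved into $L_e$ along a segment towards one of the two points (a) above. This multiplies $y_\sigma$ by a positive number.

By (3.1) and Step 2, the set $\mathcal K_\sigma$ is multiplied by $A_r$ across the special edge of the $r$-th loop, and is unchanged across the remaining edges other than $e_0$. Thus $\mathcal K_{\sigma_1}$ is $G$-invariant. It contains $y$, by (c).

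Suppose $\ell(gy)>0$ for some $g\in G$. Then some $p\in\mathrm{Mi}(L_{\sigma_1})\cap L_{e_0}$ has $\lambda(p)>0$. By (3.1), $p\in\mathrm{Mi}(L_{\sigma_0})$. Since $\lambda(p^*)=0$, we obtain the contradiction
$$0\le\langle\mathcal T(p^*),p^*-p\rangle=-\kappa\lambda(p)<0.\qquad\square$$

We now construct an interpolant. Let $\Gamma_\sigma$ be the convex hull of the points $c_e$ with $e$ at $\sigma$. Put $\Gamma=\bigcup_\sigma\Gamma_\sigma$ and $P=\operatorname{conv}\Gamma$. By Lemma 3.1(ii), the sets $\Gamma_\sigma$ of two distinct nodes meet only in the point $c_e$ of a common edge. "Near" a compact set means on a sufficiently small neighbourhood, which may depend on all parameters.

For $e=\sigma\sigma'$, put $\tau(c_e)=\sigma\cup\sigma'$. Every other $z\in\Gamma_\sigma$ has support $\sigma$, and we put $\tau(z)=\sigma$. Let $n_z$ list the coordinates outside $\tau(z)$. With sums over separated pairs, define
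$$\mathsf w=\sum w_{ij}(v)^2,\qquad \mathsf h=\mathsf w+\sum J(p_ip_j),$$
$$\vartheta_\theta=(\operatorname{dist}(p,P)-\theta)_+,\qquad \rho_\theta=\Big(\vartheta_\theta^2+\sum p_i^2p_j^2\Big)^{1/2}\qquad(\theta\ge0).$$

Let $x,\xi$ be the coordinates of the diagonal of $e=\sigma\sigma'$. The function $x+\xi$ vanishes at $c_e$ and is positive at the other vertices of $\Gamma_\sigma$ and $\Gamma_{\sigma'}$. So we can fix $\gamma>0$ with $x+\xi\ge2\gamma\|p-c_e\|$ on these sets. For $0<\eta\le1$, put
$$\phi_{e,\eta}=\sum_{i,\pm}\big(\eta+x+\xi\pm\gamma(p_i-c_{e,i})\big)^{-1/2}.$$

**Lemma 3.3.**

(i) If $\tau$ contains no far pair and $n$ lists the coordinates outside $\tau$, then $\mathsf w\lesssim J(n)+\omega(v)^2$.

(ii) Near any $z\in\Gamma$, we have $J(n_z)\lesssim\mathsf h$ and $\|n_z\|\lesssim\rho_0$.

(iii) The zero set of $\rho_0$ is $\Gamma$. Also $\rho_0\le\rho_\theta+\theta$ and $J(\rho_\theta)\le\mathsf h+J(\vartheta_\theta)$.

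(iv) Put $r=\eta+\|p-c_e\|$. Near $\Gamma_\sigma\cup\Gamma_{\sigma'}$, every admissible $f$ satisfies
$$\mathsf S\big(d(f^2\phi_{e,\eta})\big)\gtrsim r^{-1/2}J_r(f).$$
Where $\|p-c_e\|$ exceeds a fixed positive number, also $|d(f^2\phi_{e,\eta})(v)|\lesssim|f|J(f)^{1/2}$. The constants do not depend on $\eta$.

**Proof.** (i) By Lemma 3.1, $\tau$ contains at most one separated pair, and such a pair is a diagonal. Lemma 2.5(i) bounds all other terms of $\mathsf w$ by a multiple of $J(n)$. The remaining $w_{ij}$ is a linear combination of $\omega$ and the others.

(ii) Let $j\notin\tau(z)$. By Lemma 3.1, there is a separated pair $\{i,j\}$ with $z_i>0$. Now use $2p_i\dot p_j=d(p_ip_j)(v)+w_{ij}(v)$.

(iii) By Lemma 3.1(i), the zero set is the union of the sets $P\cap L_\sigma$. These equal $\Gamma_\sigma$, by Lemma 3.1(ii) and the non-negativity of the $c_e$. The two inequalities follow from the triangle and Cauchy–Schwarz inequalities.

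(iv) Each bracket $a$ in $\phi_{e,\eta}$ is affine, with $a\asymp r$. We have
$$\mathsf S\big(d(f^2a^{-1/2})\big)\ge a^{-1/2}\Big(2\dot f^2-2\dot f\,\frac{f\dot a}a+\frac34\Big(\frac{f\dot a}a\Big)^2\Big),$$
and the quadratic form on the right is positive definite. Sum over the brackets and use $\sum\dot a^2\ge2\gamma^2\|v\|^2$. The last claim holds because $\phi_{e,\eta}$ and its derivative are uniformly bounded away from $c_e$. $\square$

For a set $\tau$ of indices, put $K_\tau=-\sum_{i\in\tau,\,j\notin\tau}m_{ij}w_{ij}$.

**Lemma 3.4.** There are rational $m_{ij}$ as in Step 3, positive on far pairs, and a field $W_{\rm in}$ near $\Gamma$, with
$$\mathsf S(W_{\rm in})+\Lambda\omega(v)^2\gtrsim\mathsf w.$$
Near each $z\in\Gamma$, the field $W_{\rm in}-K_{\tau(z)}$ is quadratic in $n_z$.

**Proof.** We build the field near each $\Gamma_\sigma$ with $\sigma\ne\sigma_0$, using the same small parameters for all nodes. This suffices because $\Gamma_{\sigma_0}=\{c_{e_0}\}\subset\Gamma_{\sigma_1}$.

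For an edge $e=\sigma\sigma'$, let $x_e$ and $\xi_e$ be the coordinates of $\sigma\setminus\sigma'$ and $\sigma'\setminus\sigma$. Let $n_e$ list the coordinates outside $\sigma\cup\sigma'$, and $\nu$ those outside $\sigma$.

Since the graph is bipartite, one choice of sign makes $\pm\omega$ contain $w(x_e,\xi_e)$ with coefficient one for every $e$ at $\sigma$. Let $t_e$ be the linear function given by the covector $\pm\omega$ at $c_e$. It depends only on $n_e$. For another edge $e'$ at $\sigma$, its coefficient of $\xi_{e'}$ is $x_{e'}(c_e)>0$. Every diagonal except that of $e$ involves a coordinate in $n_e$, so
$$\pm\omega(v)=w(x_e,\xi_e)(v)+\dot t_e+O\big(\|p-c_e\|\|\dot n_e\|+\|n_e\|\|v\|\big). \tag{3.2}$$

*Step A.* Fix $x_0>0$ so that the *zones* $\{x_e\le3x_0\}$ are disjoint near $\Gamma_\sigma$. Start with the field
$$\sum_j[p_j]+\sum_e\Big(\xi_e\,d\xi_e+\epsilon_1\xi_e^2\,[(x_e-x_0)_+]\Big),$$
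where $p_j$ runs over the coordinates in $\nu$ other than the $\xi_e$.

For small $\epsilon_1$, Lemma 2.5(ii) and Young's inequality show that the term of $e$ has strain $\gtrsim\dot\xi_e^2+\xi_e^2(x_e-x_0)_+^2\|v\|^2$. So the total strain is $\gtrsim J(\nu)$ outside the zones. In the zone of $e$, the terms other than that of $e$ already have strain $\gtrsim J(n_e)$.

*Step B.* For each $e$, add
$$\Psi_e=\epsilon_2\big(1-\zeta((x_e+\xi_e)/x_0)\big)\,d\big(\|n_e\|^2\phi_{e,\eta'}\big).$$
The cutoff lowers the strain by at most $C\epsilon_2J(n_e)$, uniformly in $\eta'$. Fix $\epsilon_2$ so small that Step A absorbs this loss. Where $x_e+\xi_e<x_0$, Lemma 3.3(iv) gives
$$\mathsf S(\Psi_e)\gtrsim r^{-1/2}J_r(n_e),\qquad r=\eta'+\|p-c_e\|. \tag{3.3}$$

*Step C.* Let $2\eta'<\eta<x_0/3$. Replace $\xi_e\,d\xi_e$ by the field $Y$ of Lemma 2.6, with $(X,\xi,Z)=(x_e/\eta,\xi_e,t_e/\eta)$.

Negative strain can arise only where $\eta<x_e<2\eta$. There $r\asymp\eta$, and (3.2) gives
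$$\mathsf S(Y)\ge-C\big(\eta^{-2}\omega(v)^2+J_\eta(n_e)\big),$$
with $C$ independent of $\eta$ and $\eta'$. Fix a rational $\eta$ so small that half of (3.3) absorbs $CJ_\eta(n_e)$.

*Step D.* For the far pair $\{\xi_e,\xi_{e'}\}$ of Lemma 3.1(iii), set
$$m_{\xi_e\xi_{e'}}=\big(x_{e'}(c_e)+x_e(c_{e'})\big)/\eta. \tag{3.4}$$
This is unambiguous because the pair determines $\sigma$. On far pairs that do not arise in this way, set $m_{ij}=1$.

Add $K_\sigma+K'$, where $K'$ is a constant linear combination of the $w_{ij}$ with $i,j\notin\sigma$. This does not change the strain. Choose $K'$ so that, for every $e$ and every coordinate $p_j$ in $n_e$, the coefficient of $w(\xi_e,p_j)$ in $K'-\frac2\eta w(\xi_e,t_e)$ is $-m_{\xi_ej}$.

The only coefficients prescribed twice are those of $w(\xi_e,\xi_{e'})=-w(\xi_{e'},\xi_e)$. The two prescriptions agree by (3.4).

*Step E.* Where $x_e<\eta$, the field now equals $K_{\sigma\cup\sigma'}+\Psi_e+Q$. Here $Q$ is quadratic in $n_e$, has non-negative strain, and does not depend on $\eta'$. Replace $Q$ by $\zeta(x_e/\eta')Q$.

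By (2.1), the new strain of this term is at least $-CJ_{\eta'}(n_e)$ where $\eta'<x_e<2\eta'$, with $C$ independent of $\eta'$. Elsewhere it is non-negative. In that strip $r\asymp\eta'$, so half of (3.3) absorbs the loss once $\eta'$ is small.

Near $c_e$, the resulting field is $K_{\sigma\cup\sigma'}+\Psi_e$, which is symmetric in $\sigma$ and $\sigma'$. Hence the local fields fit together, and they have the required form. Moreover, $\mathsf S(W_{\rm in})+\Lambda\omega(v)^2$ is $\gtrsim J(n_e)$ in the zone of $e$ and $\gtrsim J(\nu)$ outside the zones. Lemma 3.3(i) completes the proof. $\square$

**Lemma 3.5.** For every sufficiently small $\theta>0$, there is a Lipschitz field $W$ on the ball $\|p\|<3R$ with
$$\mathsf S(W)+\Lambda\omega(v)^2\gtrsim\mathsf h+J(\vartheta_\theta)+W(v)^2.$$
For each node $\sigma$, we have $W=-\sum_{i,j}m_{ij}p_i\,dp_j$ at the points of $L_\sigma$ near $\Gamma_\sigma$.

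**Proof.** Put $\mu_{ij}=\min\{p_i,p_j\}$. With sums over far pairs, define
$$W_{\rm out}=\sum m_{ij}\big(\operatorname{sgn}(p_j-p_i)\,w_{ij}+2[\mu_{ij}]\big),\qquad \mathsf m=\sum J(\mu_{ij}).$$
This field is Lipschitz, because
$$\operatorname{sgn}(p_j-p_i)w_{ij}+2\mu_{ij}\,d\mu_{ij}=2\mu_{ij}(dp_i+dp_j)-d(p_ip_j).$$
Lemma 2.5 gives $\mathsf S(W_{\rm out})\gtrsim\mathsf m\gtrsim W_{\rm out}(v)^2$.

Suppose the coordinates of $p$ are distinct. The indices that never carry the smaller coordinate of a far pair form a set without far pairs. So Lemma 3.3(i) yields
$$\mathsf S(W_{\rm out})+\omega(v)^2\gtrsim\mathsf m+\mathsf w. \tag{3.5}$$

We claim that near $\Gamma$,
$$|(W_{\rm out}-W_{\rm in})(v)|\lesssim\rho_0(\mathsf m+\mathsf h)^{1/2},\qquad W_{\rm in}(v)^2\lesssim\mathsf h. \tag{3.6}$$
By compactness, it suffices to work near one $z\in\Gamma$. The second bound follows from Lemmas 2.5(i), 3.3(ii) and 3.4. For the first, (2.1) and Lemma 3.3(ii) let us replace $W_{\rm in}$ by $K_{\tau(z)}$. We then compare the terms of each far pair.

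**Case 1:** $i,j\notin\tau(z)$. The difference is $O(\|n_z\|J(n_z)^{1/2})$.

**Case 2:** $i\in\tau(z)$, $j\notin\tau(z)$ and $p_i>p_j$. The difference is $2m_{ij}[p_j]$, which obeys the same bound.

**Case 3:** $i\in\tau(z)$, $j\notin\tau(z)$ and $p_i<p_j$. The difference is $2m_{ij}(w_{ij}+[p_i])$. Here $J(p_i)\le\mathsf m$. Also $-\operatorname{dist}(p,P)\le p_i<p_j$, so $|p_i|+|p_j|\lesssim\rho_0$.

Together with Lemma 3.3(ii), these cases prove (3.6).

We join the two fields by a logarithmic cutoff. Choose $r_1>0$ so that Lemma 3.4 and (3.6) apply on $\{\rho_0\le3r_1\}$. For small $\iota>0$, put $r_0=r_1e^{-1/\iota}$, take $\theta\le r_0$, and define
$$\chi=\min\big\{1,\ \iota\,(\log(\rho_\theta/r_0))_+\big\},$$
$$W=(1-\chi^2)W_{\rm in}+\chi^2W_{\rm out}+\epsilon_3\sum_{\rm separated}[p_ip_j]+[\vartheta_\theta].$$
This is well defined, since $\rho_0\le2r_1$ wherever $\chi<1$.

Put $\mathsf s=\chi^2\mathsf m+\mathsf h+J(\vartheta_\theta)$. For a fixed small $\epsilon_3$, Lemmas 2.5 and 3.4 together with (3.5) give
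$$\mathsf S(W)+\Lambda\omega(v)^2\ge c\,\mathsf s-2\chi|\dot\chi|\,|(W_{\rm out}-W_{\rm in})(v)|,$$
with $c>0$ independent of $\iota$ and $\theta$.

Where $0<\chi<1$, Lemma 3.3(iii) gives $\rho_0\le2\rho_\theta$ and $|\dot\chi|\le\iota\,\mathsf s^{1/2}/\rho_\theta$. By (3.6), the subtracted term is at most $C\iota\,\mathsf s$, with $C$ independent of $\iota$ and $\theta$. Take $\iota<c/(2C)$. Since $W(v)^2\lesssim\mathsf s$, the required inequality follows.

At points of $L_\sigma$ near $\Gamma_\sigma$, the functions $\chi$ and $\vartheta_\theta$ and all separated products $p_ip_j$ vanish. The last claim thus follows from Lemma 3.4. $\square$

**Lemma 3.6.** There are a field $U$ near $\Gamma$ and a rational $\epsilon_4>0$ with
$$\mathsf S(U)+\Lambda\mathsf h\gtrsim U(v)^2.$$
For all sufficiently small $s$ and all $y\in\mathcal C$, the field $U$ vanishes at the points (a)–(c) and equals $\epsilon_4s\,d\lambda$ at $p^*$.

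**Proof.** For $e=\sigma\sigma'\ne e_0$, Step 2 provides a linear map $y_e$ that equals $y_\sigma$ on $L_\sigma$ and equals $g\,y_{\sigma'}$ on $L_{\sigma'}$, for some $g\in G$. Put $y_{e_0}=y_{\sigma_1}$ and $f_e=\operatorname{dist}(y_e(p),\mathcal C)$.

Let $e,e'$ be edges at a node $\sigma$, and let $\nu$ list the coordinates outside $\sigma$. The invariance of $\mathcal C$ gives
$$f_e\lesssim f_{e'}+\|\nu\|. \tag{3.7}$$

Let $\eta>0$ be a new small parameter. Near $\Gamma_\sigma$, put $\zeta_e=\prod_{e'\ne e}\zeta(x_{e'}/\eta)$ if $e$ is at $\sigma$, with the product over the other edges at $\sigma$. Otherwise put $\zeta_e=0$. These definitions agree on overlaps. Define
$$U_1=\sum_e\zeta_e^2\,d(f_e^2\phi_{e,\eta}),\qquad \mathsf u=\sum_e\zeta_e^2J(f_e).$$

The function $\zeta_e$ varies only in the strips $\eta<x_{e'}<2\eta$. There, Lemma 3.3(iv) and Young's inequality show that the term of $e$ has strain at least
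$$c\,\zeta_e^2J(f_e)-C\eta^{-2}f_e^2\|v\|^2.$$
In the same strip $\zeta_{e'}=1$, and the term of $e'$ has strain at least $c\,\eta^{-1/2}J_\eta(f_{e'})$. The constants $c,C$ do not depend on $\eta$.

Fix $\eta$ small. By (3.7), the only loss that remains is a multiple of $\|\nu\|^2\|v\|^2$ in the strips. This is $\lesssim\mathsf h$ by Lemma 3.3(ii). Hence
$$\mathsf S(U_1)+\Lambda\mathsf h\gtrsim\mathsf u\gtrsim U_1(v)^2. \tag{3.8}$$

It remains to produce the value at $p^*$. Let $\xi$ be the coordinate of $\mathbf e$, and let $\Sigma=\{\xi\ge0,\ 2\lambda+\xi\ge0\}$. Put $\mu=|\lambda|$ on $\Sigma$ and $\mu=(\lambda+|\xi|)_+$ elsewhere. Define
$$U_0=[\mu]+\mathbf 1_\Sigma\,w(\xi,\lambda).$$

The function $\mu$ is continuous and piecewise linear. On the two boundary pieces $\xi=0$ and $2\lambda+\xi=0$ of $\Sigma$, the form $\mu\,d\mu+\mathbf 1_\Sigma w(\xi,\lambda)$ has the same limit from both sides. These limits are $\lambda(d\lambda-d\xi)$ and $\frac\xi2(d\lambda+d\xi)$, respectively. So $U_0$ is Lipschitz.

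Lemma 2.5, applied on each piece, gives
$$\mathsf S(U_0)\gtrsim J(\mu)\gtrsim U_0(v)^2,\qquad |U_0(v)|\lesssim(\mu+|\xi|)J(\mu)^{1/2}+\mu|\dot\xi|.$$
Since $\ell\le0$ on $\mathcal C$, we have $\mu\le\lambda_++|\xi|\lesssim f_{e_0}+|\xi|$. Where $\zeta_{e_0}$ varies, Lemma 3.3(ii) and (3.7) give $J(\xi)+f_{e_0}^2\|v\|^2\lesssim\mathsf h+\mathsf u$. By Young's inequality,
$$\mathsf S(\zeta_{e_0}^2U_0)\ge c\,\zeta_{e_0}^2J(\mu)-C(\mathsf h+\mathsf u).$$
In view of (3.8), the field $U=U_1+\epsilon_4\zeta_{e_0}^2U_0$ satisfies the required inequality for small rational $\epsilon_4$.

For small $s$, each sample point is so close to some $c_e$ that $\zeta_e=1$ and all other cutoffs vanish there. This holds uniformly in $y$. If $y\in\mathcal C$, then $f_e=0$ at that point, so $U_1=0$.

The points (a)–(c) near $c_{e_0}$ satisfy $\lambda+|\xi|\le0$, so $U_0=0$ at them. At $p^*$ we have $\lambda=0$ and $\xi=s$, so $U_0=s\,d\lambda$. $\square$

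**Theorem 3.7.** The parameters of Construction 1 can be given fixed rational values such that, for every $y\in\mathbb R^d$, the following are equivalent:

(i) $y\in\mathcal C$;

(ii) $D(y)$ is interpolated by an operator $\mathcal T:\mathbb R^N\to\mathbb R^N$ satisfying ($\mathcal T1$) and ($\mathcal T2$);

(iii) $D(y)$ is interpolated by a pseudomonotone operator, not necessarily continuous, on the convex hull of its points.

Consequently, no algorithm decides (ii) or (iii) for the samples $D(y)$ with $y\in\mathbb Q^d$. These samples are rational and differ only in one point and its value.

**Proof.** Clearly (ii) implies (iii), and Lemma 3.2 shows that (iii) implies (i). We construct a single operator that proves (ii) for all $y\in\mathcal C$.

Take $m_{ij}$ from Lemma 3.4 and $U$ from Lemma 3.6. Let $\chi_0$ be a smooth cutoff that equals one near $\Gamma$ and has compact support in the domain of $U$. Choose $\theta$ so small that Lemma 3.5 applies and $\rho_\theta$ has a positive lower bound on $\{\chi_0\ne1\}$. On that set, Lemma 3.3(iii) gives $\|v\|^2\lesssim\mathsf h+J(\vartheta_\theta)$.

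Let $W$ be the field of Lemma 3.5. For small rational $\epsilon_5>0$, the field $W_1=W+\epsilon_5\chi_0U$ then satisfies
$$\mathsf S(W_1)+\Lambda\omega(v)^2\gtrsim W_1(v)^2\qquad(\|p\|<3R).$$

To reach the whole space, put $g=(\|p\|-R)_+$ and
$$W_2=\big(1-\zeta(\|p\|/R-1)\big)W_1+C_0\,g\,dg.$$
The field $g\,dg$ is globally Lipschitz. Its strain is at least $\dot g^2$ everywhere, and at least $\frac12\|v\|^2$ for $\|p\|\ge2R$. For large $C_0$ we therefore have $\mathsf S(W_2)\ge0$ when $\|p\|\ge2R$, and
$$\mathsf S(W_2)+\Lambda\omega(v)^2\ge c\,W_2(v)^2\qquad(\|p\|\le2R)$$
with some $c>0$.

Fix a rational $\delta>0$ with $2\Lambda\delta^2\le c$, and define
$$\mathcal T=\omega+\delta W_2.$$
This operator is globally Lipschitz, and $\mathsf S(\mathcal T)=\delta\,\mathsf S(W_2)$. Since $\omega(v)^2\le2\mathcal T(v)^2+2\delta^2W_2(v)^2$, we obtain
$$\mathsf S(\mathcal T)\ge-2\delta\Lambda\,\mathcal T(v)^2\quad\text{on }\mathbb R^N.$$
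By Lemma 2.4, $\mathcal T$ is pseudomonotone.

Finally, take a small rational $s>0$ and put $\kappa=\delta\epsilon_4\epsilon_5s$. Every sample point lies in some $L_\sigma$, within distance $O(s)$ of $\Gamma_\sigma$, uniformly in $y$. Lemmas 3.5 and 3.6 show that $\mathcal T$ interpolates $D(y)$ for every $y\in\mathcal C$.

All parameters are fixed rationals, so the map $y\mapsto D(y)$ is computable on $\mathbb Q^d$. Undecidability follows from Lemma 2.2. $\square$

**Corollary 3.8.** Let $K$ be the length of the list $D(y)$. The interpolable samples of length $K$ in $\mathbb R^N$ do not form a semialgebraic set. In particular, they cannot be characterized by finitely many polynomial inequalities, even with finitely many auxiliary real variables and quantifiers. The same holds if the interpolant must be Lipschitz.

**Proof.** The map $y\mapsto D(y)$ is semialgebraic. By Theorem 3.7, the preimage of either set of samples is $\mathcal C$, which is not semialgebraic. Quantifiers can be eliminated by the Tarski–Seidenberg theorem. $\square$

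The equivalence in Theorem 3.7 persists in any real Hilbert space $\mathcal E\supset\mathbb R^N$. Indeed, composing with the orthogonal projection onto $\mathbb R^N$ transfers interpolants in both directions. The operator obtained in (ii) is then also sequentially weakly continuous, as assumed in [15].

## 4 Numerical Illustrations

The parameters in Theorem 3.7 come from compactness arguments, and we have not computed them. The following exact calculations show two simpler ways in which a pair test can mislead.

**Example 4.1.** Let $u_1,u_2,u_3$ be the unit vectors of $\mathbb R^3$, with values
$$g_1=(0,2,-1),\qquad g_2=(-1,0,2),\qquad g_3=(2,-1,0).$$
This sample satisfies (1.1). At the barycentre $z$, however, $\langle g_i,z-u_i\rangle=1/3$ for every $i$. A pseudomonotone interpolant would have $\langle\mathcal T(z),z-u_i\rangle>0$ for every $i$, although these three numbers add up to zero. This is a failure of proper quasimonotonicity [7]. By Theorem 3.7, no decidable family of such obstructions is complete in $\mathbb R^N$.

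**Example 4.2.** Example 4.3 of [15] considers the operator
$$\mathcal T(u)_i=\sum_{j=1}^4u_j-4\prod_{j\ne i}u_j\qquad\text{on }[1,5]^4,$$
and reports it to be pseudomonotone on the basis of the Monte Carlo test. For $u=(2,1,1,1)$ and $u'=(5,\frac54,\frac54,\frac54)$,
$$\langle\mathcal T(u),u'-u\rangle=\tfrac34,\qquad \langle\mathcal T(u'),u'-u\rangle=-\tfrac{225}{16}.$$
So this operator does not satisfy ($\mathcal T1$).
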